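\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Learning Weighted Automata over Number Rings, by Integer Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that weighted automata over the ring of integers of a number field can be learned exactly in polynomial time, with at most one state more than necessary (Aristote, van Gool, Petri\c{s}an and Shirmohammadi 2025). The learner works directly on rows of the Hankel matrix, and its only subroutines are those of linear algebra over $\ZZ$ and $\QQ$.

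The original proof goes through pseudo-Hermite normal forms, determinantal ideals, Steinitz forms and factor refinement of ideals. We replace these by one linear equation and an explicit formula for $\ell+1$ generators of a module of rank $\ell$. We also make precise the dependence on the length of counterexamples: it is logarithmic for queries and arithmetic operations, and quasi-linear for bit operations, where a nearly linear cost is unavoidable.
\end{abstract}

\begin{IEEEkeywords}
exact learning, weighted automata, number rings, Hankel matrix, generators of modules.
\end{IEEEkeywords}

\section{Introduction}

In Angluin's model of exact learning~\cite{Angluin}, a learner has to identify an unknown language by questioning an oracle. A \emph{value query} reveals the value of the language on a chosen word. An \emph{equivalence query} submits an automaton, which the oracle either accepts or refutes with a \emph{counterexample}, a word on which the automaton is wrong. Angluin showed that deterministic automata can be learned in time polynomial in their size and in the length of the counterexamples.

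Automata weighted over a field were treated in~\cite{BV,BBBKV}. Van Heerdt et al.~\cite{HKRS} gave a learner for principal ideal domains, with no bound on its running time. Buna-Marginean et al.~\cite{BCSW} reached polynomial time over $\ZZ$ by running the learner for $\QQ$ and converting each of its hypotheses into either an integer automaton or a word with non-integer value.

Aristote, van Gool, Petri\c{s}an and Shirmohammadi~\cite{AGPS} carried this reduction over to the ring of integers $R=\mathcal{O}_K$ of a number field $K$. The obstacle is that a submodule of $R^t$ need not have a basis. They therefore compute pseudo-bases, by the pseudo-Hermite normal form algorithm of~\cite{BFH}, and bound chains of modules by norms of determinantal ideals. To obtain a weighted automaton, they bring a pseudo-basis into Steinitz form and find two generators for its last ideal, using factor refinement of ideals~\cite{Ge} and Chinese remaindering.

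We show that none of these tools is needed. The following example displays the shape of our generating sets.

\begin{example}\label{ex}
Let $R=\ZZ[i\sqrt5]$ and $\theta=1+i\sqrt5$. The ideal $\mathfrak a=(2,\theta)=(4,\theta)$ is not principal, and the module $\mathfrak a\times\mathfrak a\times\mathfrak a$ has no basis. It has six obvious generators $4\bm e_j$ and $\theta\bm e_j$. Adding the two families with a shift by one position leaves four vectors, which still generate it:
\[ (4,0,0),\quad(\theta,4,0),\quad(0,\theta,4),\quad(0,0,\theta). \]
\end{example}

\subsection{Overview of Main Results}

The ring $R$ is given by the multiplication table of an integral basis. Let $s$ be the combined bit size of this table and of the target automaton, and let $m\ge2$ bound the length of the oracle's counterexamples. Let $n$ be the rank of the target's Hankel matrix. Every automaton for the target language, even over $K$, has at least $n$ states.

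A \emph{step} is a bit operation, an arithmetic operation on integers, a query, or a run of the current hypothesis on a word. In this count, a prefix of a counterexample is designated by its length.

\begin{theorem}\label{thm}
There is a deterministic exact learning algorithm for $R$-weighted automata with the following properties.
\begin{enumerate}
\item Every hypothesis, including the output, is an $R$-weighted automaton of size $\poly(s)$ with at most $n+1$ states.
\item It asks at most $n+1$ equivalence queries and at most $\poly(s)+n^2\lceil\log_2m\rceil$ value queries.
\item It takes $\poly(s,\log m)$ steps, which amount to $m\cdot\poly(s,\log m)$ bit operations.
\end{enumerate}
\end{theorem}

This gives the main theorem of~\cite{AGPS} (Theorem~2 there), together with its bound on the number of states. Two points in the comparison need comment.

First, that theorem assumes a \emph{full representation} of $R$ and is phrased in terms of the degree $d$ and the discriminant $\Delta$ of $K$. A full representation includes the multiplication table, which has size $\poly(d,\log|\Delta|)$ under the conventions of~\cite[App.~G]{AGPS}; any LLL-reduced integral basis has such a table~\cite[Rem.~3]{BFH}. So $s$ is polynomial in $d$, $\log|\Delta|$ and the size of the target. We do not use the rest of the representation.

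Second, the time bound in~\cite{AGPS} is stated as polynomial in $\log m$. We prove this for steps. For bit operations it is false, already over $\ZZ$: Proposition~\ref{prop:lower} shows that the factor $m$ in item~3 is optimal up to logarithms.

The learner is assembled from known ideas. The table and its rank argument come from~\cite{BBBKV}, bisection of counterexamples from~\cite{RS}, and closing a table over the ring from~\cite{HKRS}. Raising the rank of a module before lowering its index is the strategy of~\cite{BCSW}, and taking a small generating set as the set of states is that of~\cite{AGPS}. We combine them so that the learner only ever collects rows of the Hankel matrix. These lie in $R^t$ from the outset, so there is no integrality test and no preliminary minimization.

The main simplification lies in the two algebraic statements, Lemma~\ref{lem:merge} and Proposition~\ref{prop:gen}. Their conclusions are known, and our contribution is their short proofs. Over $\ZZ$, Lemma~\ref{lem:merge} is the stabilization operation of Storjohann and Mulders~\cite{SM}, and using a high power to avoid factoring is a standard device. Over number rings, two generators of an ideal can be found deterministically by coprime refinement~\cite{Belabas}, by a cyclicity test for finite modules~\cite{LS}, or, in the monogenic case, by Cheng's recent algorithm~\cite{Cheng}. Here they come from solving a linear equation. The existence of the generators in Proposition~\ref{prop:gen} goes back to Steinitz, and they can be read off a Steinitz form, computed probabilistically in~\cite[Cor.~A.3]{BHJ} and deterministically in~\cite{AGPS}. Our shifted sums bypass that form. They resemble the sums used in~\cite{SV} to generate ideals up to radical.

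\subsection{Guideline for reading the paper}

Section~\ref{sec:primer} lists the textbook facts on which the proof relies. Section~\ref{sec:tables} introduces automata and tables, and Section~\ref{sec:algo} presents the algorithm and its ingredients. Full proofs are in the two appendices. No result of~\cite{AGPS}, and no earlier learning theorem, is used in them.

\section{Primer on number rings}\label{sec:primer}

Fix a $\ZZ$-basis $\omega_1,\dots,\omega_d$ of $R$, and use it to identify $R$ with $\ZZ^d$ and $K$ with $\QQ^d$. \emph{Size} always means bit size in these coordinates, and the multiplication table is part of every input.

\begin{fact}\label{fact:lin}
The following can be done in polynomial time~\cite{KB}, \cite[Chs.~3 and~5]{Schrijver}.
\begin{enumerate}
\item[(a)] Decide whether an integer linear system has a solution over $\QQ$, or over $\ZZ$, and find one if so.
\item[(b)] Given generators of a subgroup of finite index in $\ZZ^k$, find a lower triangular matrix whose rows are a basis of it.
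\end{enumerate}
Moreover, a nonsingular $k\times k$ integer system can be solved, over a common denominator, by $O(k^3)$ arithmetic operations on integers at most $\poly(k)$ times as long as its entries~\cite{Bareiss}. An arithmetic operation on $B$-bit integers costs $B\cdot\poly(\log B)$ bit operations~\cite[Chs.~8 and~9]{GG}.
\end{fact}

Multiplication by an element of $R$ is a $d\times d$ integer matrix. Hence (a) also solves linear systems over $K$ and over $R$. The $R$-span of vectors $\bm g_j$ is the $\ZZ$-span of the vectors $\omega_i\bm g_j$, so (b) applies to $R$-modules.

Let $M\subseteq R^t$ be the $R$-span of the rows of a matrix $G$. Write $KM$ for its $K$-span and $\ell=\dim_K KM$ for its \emph{rank}. Choose $\ell$ linearly independent columns of $G$. The projection $\pi\colon KM\to K^\ell$ onto these coordinates is an isomorphism, and by (a) we can compute $\pi$ and $\pi^{-1}$. The module $\pi M$ has finite index $D$ in $R^\ell$, and (b) yields $D$, up to sign, as the product of the diagonal entries. In particular,
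\begin{equation}\label{eq:index}
DR^\ell\subseteq\pi M\subseteq R^\ell,\qquad \log D\le\poly(s,\text{size of }G).
\end{equation}

Each nonzero prime ideal $\mathfrak p$ of $R$ defines a valuation $\nu\colon K\to\ZZ\cup\{\infty\}$. It satisfies $\nu(ab)=\nu(a)+\nu(b)$ and $\nu(a+b)\ge\min(\nu(a),\nu(b))$, with equality when $\nu(a)\ne\nu(b)$. We use unique factorization of ideals~\cite[Ch.~I, \S3]{Neukirch} in the following form.

\begin{fact}\label{fact:val}
For $x,a_1,\dots,a_k\in K$, we have $x\in a_1R+\dots+a_kR$ if and only if $\nu(x)\ge\min_i\nu(a_i)$ for every $\nu$.
\end{fact}

For an integer $q\ge1$ we have $\nu(q)\le d\log_2q$, because the chain $R\supsetneq\mathfrak p\supsetneq\dots\supsetneq\mathfrak p^{\nu(q)}$ lies above $qR$, which has index $q^d$. Valuations occur only in the analysis and are never computed.

\section{Weighted automata and Hankel tables}\label{sec:tables}

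\subsection{Basic definitions}

An \emph{$R$-weighted automaton} with $k\ge1$ states over a finite alphabet $\Sigma$ consists of a row $\alpha\in R^{1\times k}$, matrices $\mu(\sigma)\in R^{k\times k}$ for $\sigma\in\Sigma$, and a column $\beta\in R^{k\times1}$. Extend $\mu$ multiplicatively to words. To \emph{run} the automaton on $w$ is to compute $\alpha\mu(w)$, and its \emph{language} is $w\mapsto\alpha\mu(w)\beta$.

From now on, $L$ is the language of the target. The coordinates of $L(w)$ come from a product of $|w|+2$ integer matrices of size $\poly(s)$, so
\begin{equation}\label{eq:size}
L(w)\text{ has size at most }(|w|+1)\poly(s).
\end{equation}
The \emph{Hankel matrix} is $(L(uv))_{u,v\in\Sigma^*}$, and $n$ is its rank over $K$. An automaton for $L$ with $k$ states factors this matrix as $L(uv)=\alpha\mu(u)\cdot\mu(v)\beta$, so $n\le k$. In particular $n\le s$.

\subsection{Tables and defects}

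\begin{definition}
A \emph{table} of order $t\ge1$ is a pair of lists of words $U=(u_1,\dots,u_t)$ and $V=(v_1,\dots,v_t)$ such that $|v_j|<j$ for all $j$ and the matrix $(L(u_iv_j))_{i,j}$ is nonsingular. The \emph{row} of a word $w$ is
\[ r(w)=(L(wv_1),\dots,L(wv_t))\in R^t. \]
For $\sigma\in\Sigma$, let $T_\sigma\in K^{t\times t}$ be the unique matrix with $r(u_i)T_\sigma=r(u_i\sigma)$ for all $i$. A \emph{defect} is a pair $(w,\sigma)\in\Sigma^*\times\Sigma$ with $r(w)T_\sigma\ne r(w\sigma)$.
\end{definition}

Every table has order $t\le n$. Since $v_1=\eps$, the first coordinate of $r(w)$ is $L(w)$. For a word $p=\sigma_1\cdots\sigma_k$ we write $T_p=T_{\sigma_1}\cdots T_{\sigma_k}$. The next two lemmas, proved in Appendix~\ref{app:tables}, say how to use a defect and how to find one.

\begin{lemma}\label{lem:extend}
If $r(w)T_\sigma$ and $r(w\sigma)$ differ in coordinate $j$, then appending $w$ to $U$ and $\sigma v_j$ to $V$ gives a table of order $t+1$.
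\end{lemma}

\begin{lemma}\label{lem:bisect}
If $r(\eps)T_z\ne r(z)$, then a defect $(w,\sigma)$, with $w\sigma$ a prefix of $z$, can be found by testing the equality $r(\eps)T_p=r(p)$ on at most $\lceil\log_2|z|\rceil$ prefixes $p$ of $z$.
\end{lemma}

\section{A Direct Polynomial-time Learner over Number Rings}\label{sec:algo}

Algorithm~\ref{alg} is the learner of Theorem~\ref{thm}. In each round it collects rows until it meets a defect or their $R$-span $M$ is stable under all $T_\sigma$. In the second case, generators of $M$ become the states of a hypothesis, and a counterexample to that hypothesis yields a defect. So every round but the last raises the order of the table.

\begin{algorithm}[ht]
\caption{Learning an $R$-weighted automaton}\label{alg}
\begin{algorithmic}[1]
\STATE submit the one-state zero automaton; if accepted, \textbf{return} it
\STATE $U:=(z)$ and $V:=(\eps)$, where $z$ is the counterexample
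\LOOP
\STATE compute the $T_\sigma$ and set $W:=\{\eps\}$; below, $M$ always denotes the $R$-span of $\{r(w)\mid w\in W\}$
\WHILE{$W\times\Sigma$ contains no defect, and contains some $(w,\sigma)$ with $r(w\sigma)\notin M$}
\STATE add such a word $w\sigma$ to $W$, choosing one with $r(w\sigma)\notin KM$ if possible\label{l:add}
\ENDWHILE
\IF{$W\times\Sigma$ contains no defect}
\STATE find a matrix $Y$ whose $\rank(M)+1$ rows generate $M$ (Proposition~\ref{prop:gen}); let $\beta$ be its first column\label{l:gen}
\STATE solve $\alpha Y=r(\eps)$ and $\mu(\sigma)Y=YT_\sigma$ over $R$\label{l:solve}
\STATE submit $(\alpha,\mu,\beta)$; if accepted, \textbf{return} it
\STATE find a defect along the counterexample (Lemma~\ref{lem:bisect})
\ENDIF
\STATE extend the table by the defect found (Lemma~\ref{lem:extend})
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Two things remain to be explained: how to carry out line~\ref{l:gen}, and why the \textbf{while} loop is short. The proofs for this section are in Appendix~\ref{app:algo}.

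\subsection{Merging Generators of an Ideal}

Modulo a positive integer, two generators can be merged into one.

\begin{lemma}\label{lem:merge}
Given $a,b\in R$ and an integer $q\ge1$, one can compute in polynomial time an element $c\in R$ such that the ideals $(q,\,a+cb)$ and $(q,a,b)$ are equal.
\end{lemma}

We take a high power $\lambda$ of $a/b$ and write $1$ as a multiple of $\lambda$ plus a multiple of $q/\lambda$. The second summand is $c$.

\subsection{Generating a Module by Shifted Sums}

\begin{proposition}\label{prop:gen}
Given generators of a module $M\subseteq R^t$ of rank $\ell$, one can compute in polynomial time $\ell+1$ vectors that generate $M$.
\end{proposition}

After the projection $\pi$, Lemma~\ref{lem:merge} turns a triangular $\ZZ$-basis of $M$ into a triangular family $\bm h_1,\dots,\bm h_\ell$ that generates $M$ modulo $q=D^2$. As in Example~\ref{ex}, the generators are then
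\[ q\bm e_1,\quad\bm h_1+q\bm e_2,\quad\dots,\quad\bm h_{\ell-1}+q\bm e_\ell,\quad\bm h_\ell, \]
where $\bm e_1,\dots,\bm e_\ell$ is the standard basis of $R^\ell$.

\subsection{Overall Complexity of Algorithm~\ref{alg}}

A word produced by the \textbf{while} loop may enter $U$. A bound on the loop that was polynomial in the size of the current table could therefore compound from round to round. The following bound depends on the target alone.

\begin{lemma}\label{lem:loop}
For every table, the \textbf{while} loop stops after $\poly(s)$ iterations, and all words in $W$ have length $\poly(s)$.
\end{lemma}

Theorem~\ref{thm} follows by adding up the costs of at most $n$ rounds.

\begin{remark}
Only Lemma~\ref{lem:merge} uses that $R$ is the full ring of integers. If $R$ is any order of $K$, line~\ref{l:gen} can take a $\ZZ$-basis of $M$ instead (or one zero row if $M=0$). Theorem~\ref{thm} then holds with at most $\max(1,dn)$ states. Orders are not covered by the algorithm of~\cite{AGPS}, as noted in Appendix~B of that paper.
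\end{remark}

We close with the lower bound announced in the introduction. It plays no part in the proof of Theorem~\ref{thm}.

\begin{proposition}\label{prop:lower}
Let $R=\ZZ$, $|\Sigma|=3$ and $m=k2^k$ with $k\ge1$. For every deterministic learner there are a target of size $O(k^2)$ and an oracle, with counterexamples of length at most $m$, on which the learner needs at least $2^k-1\ge m/\log_2m-1$ bit operations. This holds even with random access to the counterexamples.
\end{proposition}

\appendices

\section{Proofs for Section~\ref{sec:tables}}\label{app:tables}

We write $\bm x[j]$ for the $j$-th coordinate of a vector $\bm x$ over $K$.

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
We have $|\sigma v_j|\le j<t+1$. In the enlarged matrix, the new column has entry $L(u\sigma v_j)=r(u\sigma)[j]$ in the row indexed by $u$. Subtract from it the column with entries $(r(u)T_\sigma)[j]$, which is a linear combination of the old columns. The result is zero at $u_1,\dots,u_t$ and nonzero at $w$. So the new determinant is a nonzero multiple of the old one.
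\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bisect}]
The equality holds for $p=\eps$ and fails for $p=z$. Bisection finds consecutive prefixes $w$ and $w\sigma$ such that it holds for $w$ and fails for $w\sigma$. Then $r(w)T_\sigma=r(\eps)T_{w\sigma}\ne r(w\sigma)$.
\end{proof}

\section{Proofs for Section~\ref{sec:algo}}\label{app:algo}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
If $ab=0$, take $c=1$. Otherwise put $k=1+d\lceil\log_2q\rceil$ and $\lambda=(a/b)^k$. For every valuation $\nu$, either $\nu(\lambda)\le0$, or $\nu(\lambda)\ge k>\nu(q)$ and then $\nu(q/\lambda)<0$. By Fact~\ref{fact:val}, there are $\xi,\eta\in R$ with
\[ \xi\lambda+\eta q/\lambda=1. \]
This is the linear equation $\xi a^{2k}+\eta qb^{2k}=a^kb^k$. It has polynomial size, so Fact~\ref{fact:lin} finds a solution. Set
\[ c=\eta q/\lambda=1-\xi\lambda, \]
and consider any valuation $\nu$.
\begin{itemize}
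\item If $\nu(a)\le\nu(b)$, the first expression for $c$ gives $\nu(c)\ge\nu(q)$. So adding $cb$ to $a$ does not change $\min(\nu(q),\nu(a))$.
\item If $\nu(a)>\nu(b)$, the second expression gives $\nu(c)=0$. So $\nu(a+cb)=\nu(b)$.
\end{itemize}
In both cases $\nu(c)\ge0$ and
\[ \min(\nu(q),\nu(a+cb))=\min(\nu(q),\nu(a),\nu(b)). \]
By Fact~\ref{fact:val}, $c\in R$ and the two ideals are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
If $\ell=0$, take the zero vector. Otherwise replace $M$ by the isomorphic module $\pi M$. By~\eqref{eq:index}, we then know an integer $D\ge1$ with $DR^\ell\subseteq M\subseteq R^\ell$. Put $q=D^2$, so that $qR^\ell\subseteq DM$.

\emph{Generators modulo $q$.} Let $M_i$ consist of the vectors of $M$ that vanish beyond coordinate $i$. Compute a lower triangular $\ZZ$-basis of $M\subseteq\ZZ^{d\ell}$. Its first $di$ vectors are a $\ZZ$-basis of $M_i$. Start from $\bm h_i=0$ and, for each of the last $d$ of these vectors $\bm b$ in turn, update
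\[ \bm h_i:=(\bm h_i+c\,\bm b)\bmod q, \]
where $c$ is given by Lemma~\ref{lem:merge} for $a=\bm h_i[i]$ and $b=\bm b[i]$. The reduction is applied to each integer coordinate. It keeps sizes polynomial, keeps $\bm h_i$ in $M_i$, and does not change the ideal $(q,\bm h_i[i])$.

At the end, this ideal contains the $i$-th coordinate of every vector of $M_i$. Hence $M_i=R\bm h_i+Rq\bm e_i+M_{i-1}$, and by induction
\begin{equation}\label{eq:modq}
M=R\bm h_1+\dots+R\bm h_\ell+qR^\ell.
\end{equation}

\emph{Shifted sums.} With the convention $\bm h_0=\bm e_{\ell+1}=0$, let $N\subseteq M$ be the $R$-span of
\[ \bm y_i=\bm h_i+q\bm e_{i+1},\qquad0\le i\le\ell. \]
By~\eqref{eq:modq}, $M=N+qR^\ell\subseteq N+DM$. Iterating this inclusion gives
\[ M\subseteq N+D^{2\ell}M\subseteq N+q^\ell R^\ell. \]
The matrix $A$ with rows $\bm y_0,\dots,\bm y_{\ell-1}$ is lower triangular with $q$ on the diagonal. The identity $\operatorname{adj}(A)A=q^\ell I$ shows that $q^\ell R^\ell\subseteq N$. Therefore $M=N$.
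\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
After $i$ iterations the words in $W$ have length at most $i$, so it suffices to count iterations. At most $t$ of them raise the rank of $M$. Consider the start of the first one that does not, if there is one.

At that moment $W$ has at most $t+1$ words, and all words in $W$ and $V$ have length at most $t\le s$. By~\eqref{eq:size}, the rows generating $M$ have size $\poly(s)$. Fix $E=KM$, and $\ell$, $\pi$ and $D$ as in~\eqref{eq:index}, at their present values. Then $\log D\le\poly(s)$.

There is no defect in $W\times\Sigma$, and line~\ref{l:add} finds no row outside $E$. So $r(w)T_\sigma=r(w\sigma)\in E$ for all $(w,\sigma)\in W\times\Sigma$, which means that $E$ is stable under every $T_\sigma$. The loop continues only while there is no defect. Thus each row added from now on is the image of an earlier row under some $T_\sigma$, and lies in $E\cap R^t$.

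Since $\pi$ is injective on $E$, each remaining iteration strictly enlarges $\pi M$ inside $R^\ell$, and so at least halves its index. There are therefore at most $t+\log_2D$ iterations in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Correctness.} A counterexample $z$ to the zero automaton has $L(z)\ne0$, so the initial lists form a table. Suppose that a round reaches line~\ref{l:gen}. Then $r(w)T_\sigma=r(w\sigma)\in M$ for all $(w,\sigma)\in W\times\Sigma$, so $MT_\sigma\subseteq M$. Hence $r(\eps)$ and the rows of $YT_\sigma$ lie in the $R$-span of the rows of $Y$, and line~\ref{l:solve} has a solution. For any solution, induction on the word $p$ gives
\begin{equation}\label{eq:run}
\alpha\mu(p)Y=r(\eps)T_p.
\end{equation}
So the first coordinate of $r(\eps)T_z$ is the value $\alpha\mu(z)\beta$ of the hypothesis, while that of $r(z)$ is $L(z)$. Lemma~\ref{lem:bisect} thus applies to every counterexample $z$.

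Each round therefore returns an accepted automaton or raises the order $t\le n$ of the table. There are at most $n$ rounds, and at most $n+1$ equivalence queries. Every hypothesis has at most $n+1$ states, since $\rank(M)\le t$.

\emph{Work independent of $m$.} By Lemma~\ref{lem:loop} and~\eqref{eq:size}, the matrices $G$ and $G_\sigma$ with rows $r(w)$ and $r(w\sigma)$, for $w\in W$, always have size $\poly(s)$. The tests of membership in $M$ and $KM$, and line~\ref{l:gen}, thus take $\poly(s)$ bit operations.

By Fact~\ref{fact:lin}, $Y=CG$ for some matrix $C$ of size $\poly(s)$. In the absence of defects $YT_\sigma=CG_\sigma$, which has size $\poly(s)$ however large $T_\sigma$ is. So the systems in line~\ref{l:solve} are solved in $\poly(s)$ bit operations, and the hypothesis has size $\poly(s)$.

\emph{Work depending on $m$.} Each word of $U$ is a prefix of a counterexample or comes from an earlier set $W$. By Lemma~\ref{lem:loop} and~\eqref{eq:size}, the rows $r(u_i)$ and $r(u_i\sigma)$ have size $m\cdot\poly(s)$. Computing the $T_\sigma$, testing $W\times\Sigma$ for defects and forming $YT_\sigma$ then take $\poly(s)$ value queries and $\poly(s)$ arithmetic operations on integers of that size, by Fact~\ref{fact:lin}.

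By~\eqref{eq:run}, each of the at most $\lceil\log_2m\rceil$ bisection tests of a round takes $t$ value queries, one run of the hypothesis, and $\poly(s)$ further operations of the same kind. This proves the bounds on queries and steps.

Finally, each step costs $m\cdot\poly(s,\log m)$ bit operations. For queries this follows from~\eqref{eq:size}, and for arithmetic from Fact~\ref{fact:lin}. For a run, multiply the at most $m$ matrices along a balanced binary tree. It has $O(\log m)$ levels, each of total size $m\cdot\poly(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Sigma=\{0,1,\#\}$. For $x\in\{0,1\}^k$, let $L_x$ be the characteristic function of $\#^*x\#^*$. It has an automaton with $k+1$ states and weights in $\{0,1\}$, and the $L_x$ have disjoint supports. Suppose that a learner always identifies these targets within $2^k-2$ bit operations. Simulate it for that long, answering as follows.
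\begin{itemize}
\item To a value query, answer $0$.
\item To a hypothesis with nonzero language, return a shortest word of nonzero value. The spans of $\{\alpha\mu(w):|w|\le i\}$ grow strictly with $i$ until they stabilize. So this word is shorter than the number of states, and hence than $m$.
\item To a hypothesis with zero language, return a word of length $m$, and declare every letter that the learner inspects to be $\#$.
\end{itemize}
Each answer of the first two kinds is invalid for at most one $x$, so at least two values of $x$ survive. Split the positions $1,\dots,m$ into $2^k$ blocks of length $k$. Some block is inspected in no answer of the third kind. Writing $x$ in that block and $\#$ elsewhere makes all these answers valid for $L_x$. The same execution thus occurs for two different targets, a contradiction.
\end{proof}

\end{document}
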